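# An Abstain Token Costs Two Exponentials: Time Laws and Repair for Error-Penalized Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A popular training signal against hallucination pays $+1$ for a correct answer, $-\lambda$ for a wrong one and $0$ for abstaining. Che et al. (2026) showed that a gradient learner can respond by refusing everything. We determine how long it then stays lost. Consider a tabular softmax policy that either abstains or writes $H$ tokens, where one answer is correct. Under right-or-wrong grading, RLOO and GRPO learn that answer in $e^{O(H)}$ steps. Under the three-valued reward, the time $T$ to sample it even once satisfies $\log\log\log T=\Theta(H)$. This holds for REINFORCE, RLOO and GRPO, at every fixed step size, penalty and group size. For binary tokens the law is exact and universal:
$$T=\exp\exp\big(2^{(1+o(1))H}\big).$$
One extra exponential comes from the closing answer gate. The other comes from updates that vanish in expectation: blaming all wrong answers equally sends the token logits on a random walk that destroys exploration. We also classify all finite scoring rules under exact gradients. With $L\ge3$ reward values, the worst-case training time is an $(L-1)$-fold exponential of $\Theta(H^2)$. Mandatory answering together with centered advantages removes both extra exponentials, and neither change suffices alone.

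## 1 Introduction

A model that is fined for its mistakes may stop making the attempts it would have learned from. Kalai et al. (2025) trace hallucination to grading that treats an error and an admission of ignorance alike, and they recommend penalizing errors. For an agent with fixed knowledge, the penalty induces the optimal rule of Chow (1970).

Che et al. (2026) examined the penalty as a training signal. They found a plateau on which the model refuses almost everything, the mean loss decays like $1/t$, and only a logarithmic amount of signal reaches the content of the answers. Their law describes a window of the expected-gradient flow, under hypotheses on the trajectory. It leaves open the question that decides whether the penalty is safe to train on: *how much longer does learning take because of it?*

We answer this for sequence policies, with no hypotheses on the trajectory. For the sampled algorithms used in practice, the delay is a full exponential worse than anything exact gradient ascent can exhibit.

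**The mechanism in one identity.** When most of a group abstains, each wrong answer receives a negative advantage that does not depend on what it says. Take binary tokens, and let $w$ be the log-odds of the correct token at some prefix. Each visit to that prefix gives
$$\mathbb E[\Delta w]=0,\qquad \mathbb E[\Delta\cosh w]\asymp1 .$$
So $w$ is a fair random walk that reaches size $\log n$ after $n$ visits. By gambler's ruin, with probability about $u/(1+u)$ the correct token is drawn in at most $n^u$ of those visits. Each token therefore lowers the double logarithm of the visit count by $\int_0^1\frac{du}{1+u}=\log2$ on average. Reaching depth $H$ takes about $\exp(2^H)$ answers, and the gate needs exponentially many steps to release them.

**Contributions.**

1. **Mechanism.** Any nonzero advantage that ignores the content of the answer makes discovery doubly exponential (Proposition 1).
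2. **Law.** With an abstain action, discovery is triply exponential. For binary tokens the constant does not depend on the estimator or the base model (Theorem 1).
3. **Sharing.** The triple exponential persists for positional, $n$-gram and other finite-state policies (Theorem 2).
4. **Hierarchy.** Under exact gradients, the number of values a scoring rule takes determines its worst-case training time (Theorem 3).
5. **Repair.** The two exponentials have separate causes and need separate remedies (Section 4).

## 2 Setting

A *task* is a finite tree of token sequences with at most $K\ge2$ tokens available at each prefix. Its leaves are responses and carry deterministic rewards. The policy is a softmax with its own logits $\theta(s,b)$ at every prefix $s$, initially in $[-B,B]$. Such a policy treats prompts separately, so we study one prompt.

Each step draws a group of $G$ independent responses, computes advantages $\hat A_i$ from their rewards, and updates
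$$\theta\leftarrow\theta+\frac\eta G\sum_{i=1}^G\hat A_i\,\nabla\log\pi_\theta(y_i).\tag{1}$$
There is no KL anchor, as in DAPO (Yu et al., 2025).

**The needle task.** The first token is a *gate* that either abstains, for reward $0$, or answers. An answer is one of the $K^H$ strings of length $H$. One string $y^*$ earns $+1$ and the others earn $-\lambda$. Let $q_0=e^{-\Theta(H)}$ be the base probability of $y^*$ given that the model answers. The *discovery time* $T$ is the first step at which $y^*$ is sampled.

**Estimators.** We make one assumption.

**(E)** In a group with $k$ wrong answers and $G-k$ abstentions, each wrong answer has advantage $-a_k\le0$ and each abstention has advantage $b_k\ge0$. Moreover $a_1>0$ and $b_0=0$.

| estimator | $a_k$ | $b_k$ |
|---|---|---|
| REINFORCE (Williams, 1992) | $\lambda$ | $0$ |
| RLOO (Ahmadian et al., 2024) | $\lambda\frac{G-k}{G-1}$ | $\lambda\frac{k}{G-1}$ |
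| GRPO (Shao et al., 2024) | $\sqrt{(G-k)/k}$ | $\sqrt{k/(G-k)}$ |

The last two rows take $G\ge2$ and give zero advantage in constant groups. Dr. GRPO (Liu et al., 2025) is a constant multiple of RLOO, so it also qualifies.

**The null run and blind training.** The *null run* grades $y^*$ as wrong. It coincides with the real run until $y^*$ is drawn, so the two runs have the same $T$.

In the null run, the answer tokens undergo a simple kind of training. A *batch* is a list of between $1$ and $G$ real weights, with absolute values in a fixed interval $[\alpha_-,\alpha_+]\subset(0,\infty)$. *Blind training* processes a deterministic sequence of batches. For each weight $\alpha$ in the current batch, it independently draws an answer $y$ from the current policy. It then adds the sum of the terms $\alpha\nabla\log\pi(y)$ to $\theta$.

**Conventions.** We fix $K,B,\eta,G,\lambda$, the estimator and the initial gate logits, and let $H\to\infty$. Constants $c,C$ may depend on the fixed quantities but not on $H$. "With high probability" means with probability tending to one, uniformly in $y^*$ and the base logits of the answer tokens. We write $\sigma$ for the logistic function and $\exp^{(j)}$ for the $j$-fold exponential.

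## 3 Anatomy of the Delay

We treat the gate and the content separately, combine them, and then compare with exact gradients. Full proofs are in the appendices.

### 3.1 The Gate Rations Answers

**Lemma 1 (Rationing).** *In the null run, let the $j$-th group that contains an answer occur at step $S_j$ and contain $k_j$ answers. The law of $(S_j,k_j)_{j\ge1}$ does not depend on $H$ or on the logits of the answer tokens. Almost surely, for all large $j$,*
$$k_j=1\qquad\text{and}\qquad cj\le\log S_j\le Cj .$$

This is a sampled and unconditional form of the starvation effect of Che et al. If the answers were independent draws from the base model, discovery would take $\exp(\Theta(1/q_0))$ steps. They are far from independent.

### 3.2 Equal Blame Destroys Exploration

**Lemma 2 (One prefix).** *Let a single prefix undergo $n$ batches of blind training. Fix a token $\star$, and let $n'$ count the batches in which it is drawn. Put $x=\log n$ and $\epsilon=(\log x)/x$. For all large $n$ and all $u\in[0,1]$:*

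- *(a) $\Pr(n'\le n^u)\ge\frac u{1+u}-C\epsilon$.*
- *(b) If $K=2$ and $u\le1-2\epsilon$, then $\Pr(n'\le n^u)\le\frac u{1+u}+C\epsilon$.*
- *(c) $\Pr(n'\le n^u)\le\big(8K(u+\epsilon)\big)^{c_K}+C\epsilon$, where $c_K>0$ depends only on $K$.*

*The bounds are uniform over batch sequences and initial logits in $[-B,B]$.*

**Proposition 1 (Neutral drift).** *There are constants $\mu_K$, depending only on $K$ and with $\mu_2=\log2$, for which the following holds. Under blind training, let $J$ be the index of the first batch that draws $y^*$. For every $\varepsilon>0$, with high probability,*
$$(\log2-\varepsilon)H\le\log\log J\le(\mu_K+\varepsilon)H .$$

Every update in this proposition has mean zero, and its sign is irrelevant. With no updates at all, $J$ would be of order $1/q_0$.

### 3.3 The Discovery Law

**Theorem 1 (Discovery law).** *Train on the needle task by (1), with any estimator satisfying (E). For every $\varepsilon>0$, with high probability,*
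$$(\log2-\varepsilon)H\le\log\log\log T\le(\mu_K+\varepsilon)H .$$
*In particular, $T=\exp\exp(2^{(1+o(1))H})$ for binary tokens. For every $K$ and every $\delta>0$, with high probability the policy gives $y^*$ probability below $\delta$ throughout the first $\exp\exp(2^{(1-\varepsilon)H})$ steps.*

*Proof idea.* Condition on the gate tokens of the null run. Apart from finitely many early groups, the content then undergoes blind training. Proposition 1 gives the number of answers needed, and Lemma 1 converts it into steps.

The base probability $q_0$ does not appear in the law. A base model that gets each binary token right with probability $0.99$ obeys the same law as a uniform one. Without the penalty, it would find the answer in about $0.99^{-H}$ draws.

**Beyond tabular policies.** A *tied policy* on binary tokens has $d$ logits $v_1,\dots,v_d$ and an arbitrary map $\iota$ from prefixes to $\{1,\dots,d\}$. After prefix $s$ it emits a $1$ with probability $\sigma(v_{\iota(s)})$. The gate keeps its own logits.

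**Theorem 2 (Shared parameters).** *Suppose a tied policy starts with $|v_i|\le BH$ for all $i$. In $n\ge2$ batches of blind training, it draws at most $CdH^2\log^2n$ distinct answers in expectation.*

*Consequently, let $d=2^{o(H)}$, and let $y^*$ be uniformly random and independent of the policy. On the needle task, under any estimator satisfying (E), we have $T\ge\exp\exp(2^{(1/2-\varepsilon)H})$ with probability tending to one, for every $\varepsilon>0$.*

### 3.4 The Scoring Rule Sets the Number of Exponentials

We now remove the sampling noise and allow every task. Fix a scoring rule with values $\rho_1<\dots<\rho_L$, rescaled to lie in $[0,1]$. Let $g$ be its smallest gap, and fix $\varepsilon\in(0,g)$.

Run exact gradient ascent on the expected reward with step $\eta\le1$. Let $\mathcal T(H)$ be the worst-case time $n\eta$ to come within $\varepsilon$ of the optimum. The worst case ranges over all tasks of depth at most $H$ with rewards in this set, and over all initial logits in $[-B,B]$. In particular, refusals may occur at any position.

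**Theorem 3 (Reward hierarchy).** *For every such scoring rule,*
$$\mathcal T(H)=\begin{cases}\exp(\Theta(H)),&L=2,\\[2pt] \exp^{(L-1)}\big(\Theta(H^2)\big),&L\ge3.\end{cases}$$
*The lower bounds use binary tokens and the uniform base policy.*

*Proof idea.* Measure time at each prefix by its accumulated visit probability. Along an optimal response, a child whose value lies at a lower reward level than its parent's can be starved exponentially. A child at the same level is starved only polynomially, because values approach levels at rate $1/t$. The resulting polynomial exponents, each at most $e^{O(H)}$, multiply along the response. Hence only a change of level adds an exponential.

Adding abstention to binary grading thus costs exact gradient ascent one exponential, and so does each further grade of partial credit. With three reward values, it solves *every* task in time $\exp\exp(O(H^2))$. By Theorem 1, the sampled algorithms need a further exponential on the needle task alone.

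## 4 The Repair

**Proposition 2 (Centered right-or-wrong credit).** *Consider a task of depth $O(H)$ with one correct response $y^*$, of base probability $q$. Let $G\ge2$. Suppose that in each group the advantages sum to zero, are nonnegative on correct responses and are nonpositive on all others. Suppose also that, whenever the group contains a correct response, every incorrect one has advantage at most a fixed $-a<0$.*

*Then $\pi(y^*)$ never decreases. For $\varepsilon\in(0,1/2)$, it reaches $1-\varepsilon$ within $CH\log(H/\varepsilon)/(\varepsilon q)$ steps in expectation.*

RLOO and GRPO satisfy these conditions under binary grading.

Say that the content is *blamed* if, before discovery, answer tokens receive nonzero advantages as in (E) or in blind training. For binary tokens, the discovery times are as follows, with all orders understood in probability.

| | content not blamed | content blamed |
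|---|---|---|
| **answering mandatory** | $\Theta(1/q_0)$ | $\exp\big(2^{(1+o(1))H}\big)$ |
| **abstention an action** | $\exp(\Theta(1/q_0))$ | $\exp\exp\big(2^{(1+o(1))H}\big)$ |

The right column is Proposition 1 and Theorem 1. In the left column the content stays at the base model until discovery, so $\Theta(1/q_0)$ answers are needed. For the lower-left entry, the gate is trained as in (E), and Lemma 1 converts answers into steps.

The table also sharpens the repair of Che et al., which follows Damani et al. (2025). There, answering is mandatory and the score is $\kappa Y+1-(Y-z)^2$. Here $Y$ indicates correctness, $z\in[0,1]$ is a prompt-level confidence report, and $\kappa>1$. Give the report its own parameter.

- With RLOO, a correct answer outscores a wrong one by $\kappa-1+2z\ge\kappa-1$. Proposition 2 then gives a global guarantee for the accuracy.
- Without a baseline, every wrong answer carries the weight $1-z^2$. Before discovery the Brier update only lowers $z$, independently of the content. If $z<1$ initially, Proposition 1 applies and discovery is doubly exponential.

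A safe design therefore keeps answering mandatory and gives no credit or blame to the content of a group whose answers are all wrong.

## 5 Related Work

The closest work is Che et al. (2026), to whom the collapse of the gate and the report-level repair are due. Arora et al. (2026) also show gradient suppression when a fallback action saturates. Softmax saturation more generally is studied by Mei et al. (2020) and Razin et al. (2024).

For exact gradients, Agarwal et al. (2021) prove convergence under a strictly positive start distribution. Li et al. (2021) construct a discounted MDP that needs $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}/\eta$ iterations. Theorem 3 gives matching bounds for token trees, indexed by the scoring rule. Its proof borrows the conservation of logit sums used by Agarwal et al. and the statewise improvement argument of Liu, Li and Wei (2024).

For sampled gradients, Robertson et al. (2025) prove that REINFORCE converges in finite-horizon MDPs at any constant step size. Theorem 1 shows how long this can take with three reward values. Mousavi-Hosseini and Erdogdu (2026) identify the base likelihood as the barrier under binary rewards, which corresponds to the upper-left entry of our table.

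Chung et al. (2021) show that baselines affect how a policy commits, beyond their effect on variance. Lattimore (2026) shows that noise can pick a winner among nearly tied arms. We take the use of exponential moments of a logit gap from that paper and from Baudry et al. (2025). Loss of diversity through unbiased noise is the genetic drift of population genetics and of estimation-of-distribution algorithms (Doerr and Zheng, 2020). Our contribution is the law by which it compounds along a sequence. Proposition 1 also applies to the uncentered $\pm1$ advantage of Nie et al. (2026), and shows a worst-case cost of that choice.

## 6 Limitations and Conclusion

**Scope.** The theorems concern tabular or tied softmax policies, deterministic grading and plain gradient steps. They do not cover Transformers, Adam or a fixed KL anchor. We report no experiments.

**Meaning of the limits.** Theorem 1 takes $H\to\infty$ at a fixed step size, and smaller steps delay the onset of drift. Its upper bound concerns discovery, while its lower bound also applies to learning. For $K>2$ we determine the number of exponentials but not the constant. On the needle task, abstaining is rational given the base model's knowledge. What the penalty prevents is the acquisition of better knowledge.

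**Conclusion.** An error penalty slows learning in two independent ways. The gate makes attempts exponentially rare, and equal blame makes those attempts repeat themselves. The second effect does not appear in the expected gradient, so it has to be addressed in the estimator.

## Appendix A. Proof of Lemma 1 (Rationing)

Let $v$ be the log-odds of answering and $p=\sigma(v)$. A group with $k$ answers changes $v$ by
$$-\frac{2\eta}G\big[ka_k(1-p)+(G-k)b_kp\big].$$
This quantity does not involve the content. It is bounded and nonpositive, and it vanishes when $k=0$.

Let $p_j$ be the answer probability while we wait for the $j$-th answering group, so that $p_j\le p_1$. Given the past,
$$\Pr(k_j=1)=\frac{Gp_j(1-p_j)^{G-1}}{1-(1-p_j)^G}\ge(1-p_j)^{G-1}\ge(1-p_1)^{G-1}.$$
Each group with $k_j=1$ lowers $v$ by at least $2\eta a_1(1-p_1)/G$. By the strong law of large numbers, almost surely $e^{-Cj}\le p_j\le e^{-cj}$ for all large $j$.

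The conditional probability that $k_j\ge2$ is at most $Gp_j$, which is summable. The wait $S_j-S_{j-1}$ is geometric with success probability in $[p_j,Gp_j]$. It therefore lies outside $[1/(j^2p_j),\,j^2/p_j]$ with conditional probability at most $(G+1)/j^2$. The conditional Borel–Cantelli lemma gives both claims. ∎

## Appendix B. Proof of Lemma 2 (One Prefix)

The update preserves the sum of the logits, so shift them to have sum zero. Each $\theta(b)$ is a martingale with bounded increments and conditional variance of order $\pi(b)(1-\pi(b))$.

Put $p=\pi(\star)$ and $w=\frac K{K-1}\theta(\star)$. Then $w$ equals $\theta(\star)$ minus the mean of the other logits, so $|w_0|\le2B$. Jensen's inequality gives $p/(1-p)\le e^w$, with equality if $K=2$.

Since $e^z-1-z\asymp z^2$ on bounded intervals, the conditional mean increments satisfy
$$\mathbb E\,\Delta(w^2)\asymp p(1-p),\qquad \mathbb E\,\Delta e^{w}\ge cp^2,\qquad \mathbb E\,\Delta e^{-w}\le C(1-p)^2.\tag{2}$$
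If $K=2$, the last two estimates also hold in the reverse direction, with other constants. Let $I_i$ indicate that batch $i$ draws $\star$. Its conditional mean lies in $[p,Gp]$.

For $\ell,r>2B$, let $\zeta$ be the exit time of $w$ from $(-\ell,r)$, capped at $n$. Optional stopping for $w$ gives
$$\Pr(w_\zeta\ge r)\le\frac{\ell+C}{\ell+r},\qquad \Pr(w_\zeta\le-\ell)\le\frac{r+C}{\ell+r}.\tag{3}$$
Optional stopping in (2), together with $p=p^2+p(1-p)$, gives
$$\Pr(w_\zeta\le-\ell)\le Cne^{-\ell},\qquad \mathbb E\sum_{i\le\zeta}I_i\le C\big(e^r+(\ell+r)^2\big).\tag{4}$$

**(a)** The claim is trivial if $u\le3\epsilon$. Otherwise take $\ell=x+\log x$ and $r=ux-\log x$. If $n'>n^u$, then $w_\zeta\ge r$, or $w_\zeta\le-\ell$, or $\sum_{i\le\zeta}I_i>n^u$. By (3), (4) and Markov's inequality, these events have probabilities at most $\frac1{1+u}+C\epsilon$, $C/x$ and $C/x$, respectively.

**(b)** Take $\ell=x-\log x$ and $r=ux+\log x$, so that $r\le\ell$. If $n'\le n^u$, then one of three events occurs.

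- *There is no exit by time $n$.* Since $p^2+(1-p)^2\ge1/2$, the two-sided form of (2) gives $\mathbb E\,\Delta\cosh w\ge c$. Hence $\mathbb E\zeta\le Ce^\ell$, and this event has probability at most $C/x$.
- *The exit is downward.* By (3), this has probability at most $\frac u{1+u}+C\epsilon$.
- *The walk reaches $r$ while $\sum I_i\le n^u$.* We have $\mathbb E\,\Delta e^w\le Cp^2\le C\,\mathbb E I_i$. Stop at $\zeta$, or earlier if the count exceeds $n^u$. The stopped value of $e^w$ has mean at most $Cn^u$, so this event has probability at most $Cn^ue^{-r}=C/x$.

**(c)** Let $M_0=ux+\log x$. We may assume $M_0\le x/(4K)$, since otherwise the bound exceeds one. Fix $M\in[M_0,x/(4K)]$. Stop at the first time that one of the following occurs:

1. $\theta(\star)\le-M$;
2. some $\theta(b)\le-2M$ with $b\ne\star$;
3. the count $\sum I_i$ exceeds $n^u$;
4. time $n$ is reached.

Up to this time, $\mathbb E\sum p\le n^u+1$. The softmax identity $e^{-\theta(b)}\pi(b)=e^{-\theta(\star)}p$ gives $\mathbb E\,\Delta e^{-\theta(b)}\le Ce^Mp$. So event 2 has probability at most $Ce^Mn^ue^{-2M}\le C/x$.

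Before stopping, all logits exceed $-2M$. They sum to zero, so all are below $2(K-1)M$, and $p\ge e^{-2KM}/K$. The stopping time therefore has mean at most $Ce^{2KM}n^u\le Cn^{3/4}$. Event 4 thus has probability at most $C/x$.

It follows that, up to probability $C/x$, the event $n'\le n^u$ implies
$$F(M):\quad \theta(\star)\text{ reaches }-M\text{ by time }n,\text{ and does so before reaching }2KM.$$
Apply this to $M_k=2^kM_0$ for $0\le k\le k_*:=\lfloor\log_2(x/(4KM_0))\rfloor$. There are $O(\log x)$ such scales, so the total error is at most $C\epsilon$.

The events $F(M_0),\dots,F(M_{k-1})$ are decided when $\theta(\star)$ first reaches $-M_{k-1}$. At that time $\theta(\star)\ge-M_k/2-C$. Optional stopping bounds the conditional probability of $F(M_k)$ by
$$\frac{2KM_k+M_k/2+C}{2KM_k+M_k}\le1-\frac1{8K}$$
for large $x$. All the events therefore hold with probability at most $(1-\frac1{8K})^{k_*}$. This is at most $(8KM_0/x)^{c_K}$, where $c_K=-\log_2(1-\frac1{8K})$. ∎

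## Appendix C. Proofs of the Sampled Laws

### C.1 Proof of Proposition 1

Run $n$ batches. Let $n_h$ count the batches in which some answer agrees with $y^*$ on its first $h$ tokens. Then $n_0=n$, the sequence $n_h$ is nonincreasing, and $J\le n$ exactly when $n_H\ge1$.

The update at a prefix depends only on the weights, the logits at that prefix and the tokens drawn there. We may therefore generate the entire run one token position at a time. Let $\mathcal F_h$ be generated by the first $h$ tokens of all answers. Given $\mathcal F_h$, the length-$h$ prefix of $y^*$ receives a known sequence of $n_h$ batches. So Lemma 2 describes $n_{h+1}$ given $\mathcal F_h$.

For $n_h\ge2$, put $x_h=\log n_h$ and $R_h=\log(x_h/x_{h+1})\ge0$. Set $R_h=\infty$ if $n_{h+1}\le1$. Then
$$\{R_h\ge t\}=\{n_{h+1}\le n_h^{u}\}\ \text{ for }u=e^{-t},\qquad \int_0^\infty\frac{e^{-t}}{1+e^{-t}}\,dt=\log2 .$$

**Lower bound.** Take $n=\lfloor\exp\exp((\log2-\varepsilon)H)\rfloor$, with $\varepsilon<\log 2$. By Lemma 2(a), there are constants $t_0$ and $n_*\ge3$ such that $D_h=\min(R_h,t_0)$ has conditional mean at least $\log2-\varepsilon/2$ whenever $n_h\ge n_*$.

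Let $h_1=\lfloor(1-\varepsilon/4)H\rfloor$. If $n_{h_1}\ge n_*$, then
$$\sum_{h<h_1}D_h\le\log\log n\le(\log2-\varepsilon)H .$$
On the same event, the conditional means sum to at least $(\log2-3\varepsilon/4)H-1$. The $D_h$ are bounded, so Chebyshev's inequality for martingales gives this event probability $O(1/H)$.

Once $n_h<n_*$, the logits at that prefix stay bounded by a constant. Hence $n_{h+1}=0$ with conditional probability at least some $c>0$. Altogether,
$$\Pr(n_H\ge1)\le O(1/H)+(1-c)^{\varepsilon H/4}\longrightarrow0 .$$

**Upper bound.** Set $\mu_2=\log2$. For $K>2$, set
$$\mu_K=\int_0^\infty\min\{1,(16Ke^{-t})^{c_K}\}\,dt .$$
Take $n=\lceil\exp\exp((\mu_K+3\varepsilon)H)\rceil$. Let $h_*$ be the first $h$ with $\log n_h<e^{\varepsilon H}$.

For $h<h_*$, put $D_h=\min(R_h,\frac12\log x_h)$. For $t\le\frac12\log x_h$, the quantity $\epsilon$ of Lemma 2 is at most $e^{-t}$. Integrating the tail bounds (b) and (c) gives
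$$\mathbb E[D_h\mid\mathcal F_h]\le\mu_K+o(1),\qquad \mathbb E[D_h^2\mid\mathcal F_h]\le C,\qquad \Pr(D_h\ne R_h\mid\mathcal F_h)\le Ce^{-c\varepsilon H}.$$
When $K=2$, the values of $t$ excluded by (b) form an interval of length $o(1)$, which does not affect these bounds.

With high probability no truncation occurs. If also $h_*\le H$, then $\sum_{h<h_*}D_h\ge(\mu_K+2\varepsilon)H$. This exceeds the sum of the conditional means by $\Omega(H)$, so it has probability $O(1/H)$. Thus $n_H\ge1$ with high probability. ∎

### C.2 Proof of Theorem 1

Work in the null run and condition on all gate tokens. The $j$-th answering group then trains the content with $k_j$ deterministic weights, each equal to $-\eta a_{k_j}/G$. By Lemma 1, for almost every gate history there is a finite $j_0$, independent of $H$, after which $k_j=1$.

Through the first $j_0$ answering groups, all content logits stay bounded by a constant $B'$ that is independent of $H$. Every token probability is then at most some $\bar p<1$. These groups draw $y^*$ with probability at most $Gj_0\bar p^H$, which tends to zero.

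Condition on these groups as well. The remaining answers form blind training with the nonzero weight $-\eta a_1/G$, started from logits in $[-B',B']$. Proposition 1 applies, and its constant $\mu_K$ does not depend on $B'$.

Let $J$ index the answering group that first contains $y^*$. Then $T=S_J$, and Lemma 1 gives $\log\log\log T=\log\log J+o(1)$. This proves the law conditionally on the gate history. The law of that history is independent of $H$, so dominated convergence removes the conditioning.

For the last claim, consider the first step of the real run at which $\pi(y^*)\ge\delta$. That step samples $y^*$ with probability at least $\delta$. Such a step therefore occurs by time $N$ with probability at most $\Pr(T\le N)/\delta$. ∎

### C.3 Proof of Theorem 2

Fix a logit $v$ and a batch. Let $\nu$ be $\sigma'(v)$ times the number of tokens in the batch that are generated from $v$. The increment $\xi$ of $v$ is a sum of tokenwise martingale differences. Given the past,
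$$\mathbb E\xi=0,\qquad \mathbb E\xi^2\asymp\mathbb E\nu,\qquad \mathbb E|\xi|\le C\,\mathbb E\nu,\qquad |\xi|\le CH,\qquad \nu\le GHe^{-|v|}.$$
Taylor's formula gives
$$\mathbb E\,\Delta\cosh(v/H)\le CH^{-2}\cosh(v/H)\,\mathbb E\nu\le C .$$
After $n$ batches, $\mathbb E\cosh(v/H)\le Cn$, and hence $\mathbb Ev^2\le CH^2\log^2n$. Summing the conditional variances over all batches and logits yields
$$\mathbb E\sum\nu\le CdH^2\log^2n .$$

The *greedy answer* emits a $1$ exactly when the current logit is positive. A sampled answer differs from it only if the sample contains a non-greedy token. Such a token has conditional probability at most $2\sigma'(v)$.

The greedy answer itself changes only when some logit crosses zero. A crossing requires either $|\xi|\ge1$, or that the logit is used while $|v|\le1$. In the latter case $\nu\ge\sigma'(1)$. So non-greedy samples and changes of the greedy answer each have expected number at most $C\,\mathbb E\sum\nu$. This bounds the number of distinct answers.

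For the consequence, condition on the gate history as in Section C.2. The first $j_0$ groups leave the logits of size $O(H)$, so the bound applies afterwards. The null run does not depend on $y^*$, and therefore
$$\Pr(J\le n)\le2^{-H}\big(Gj_0+CdH^2\log^2n\big).$$
Take $\log n=2^{(1-\varepsilon)H/2}$, and apply Lemma 1 and dominated convergence. ∎

## Appendix D. Proof of Theorem 3 (Reward Hierarchy)

Let $V_n(s)$ be the expected reward from node $s$ at step $n$. Let $\omega_n(s)\le1$ be $\eta$ times the probability of reaching $s$. Define the *clock* $\tau_n(s)=\sum_{m<n}\omega_m(s)$, and let $\delta_n(s)$ be the distance from $V_n(s)$ to $\{\rho_1,\dots,\rho_L\}$.

Write $sb$ for a child of $s$, and put $\mathsf A_n(s,b)=V_n(sb)-V_n(s)\in[-1,1]$. Gradient ascent is
$$\theta_{n+1}(s,b)=\theta_n(s,b)+\omega_n(sb)\,\mathsf A_n(s,b).$$
It preserves the sum of the logits at each node.

### D.1 Three Lemmas

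**Lemma D.1 (Progress).** *Put $\chi=(eK)^{-2H}H^{-2}$. Then*
$$V_{n+1}(s)-V_n(s)\ge\chi\,\omega_n(s)\,\delta_n(s)^2 .$$
*In particular, every value is nondecreasing.*

*Proof.* At any internal node, write $z_b=\omega\pi_b\mathsf A_b\in[-1,1]$. Since $\sum_b\pi_b\mathsf A_b=0$ and $z(e^z-1)\ge z^2/e$ on $[-1,1]$,
$$\sum_b\pi_{n+1}(b)\mathsf A_b=\frac{\sum_b\pi_b\mathsf A_b(e^{z_b}-1)}{\sum_b\pi_be^{z_b}}\ge e^{-2}\omega\sum_b\pi_b^2\mathsf A_b^2 .$$
Also $\pi_{n+1}(b)\ge e^{-2}\pi_n(b)$. By telescoping, $V_{n+1}(s)-V_n(s)$ is the sum of the left side over the internal nodes of the subtree at $s$. Each node is weighted by its probability from $s$ under $\pi_{n+1}$.

Follow the most likely tokens from $s$ to a leaf. This path has probability at least $K^{-H}$. Its advantages sum to the leaf reward minus $V_n(s)$, so one of them has magnitude at least $\delta_n(s)/H$. That single term gives the bound. ∎

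**Lemma D.2 (Time between levels).** *If $0\le\omega'_m\le\omega_m(s)$ and $\Omega=\sum_{m<n}\omega'_m$, then*
$$\sum_{m<n}\omega'_m\delta_m(s)\le\frac{8L}\chi\big(1+\log(1+\Omega)\big).$$

*Proof.* Fix $i\ge0$ and a reward level. Consider the steps at which this level is nearest and $2^{-i-1}<\delta_m\le2^{-i}$. The values at these steps lie in an interval of length $2^{1-i}$. Each of the steps raises the value by at least $\chi\omega'_m\delta_m2^{-i-1}$.

All but the last of these steps therefore contribute at most $4/\chi$ in total, and the last contributes at most $1$. Sum over the levels and over $i<\lceil\log_2(1+\Omega)\rceil$. The remaining steps contribute at most $1$. ∎

**Lemma D.3 (Parent and child clocks).** *Fix an edge $(s,a)$ and a step $n$, and put $N=\tau_n(sa)$. Let $Y$ and $Z$ be the sums of the positive and negative parts, respectively, of $\omega_m(sa)\mathsf A_m(s,a)$ over $m<n$. Then*
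$$\max\{Y,\ \log(1+\tau_n(s))\}\le3K\,E,\qquad E:=B+1+Z+\log(1+N).$$

*Proof.* For $m\le n$ we have $\theta_m(a)\ge-B-Z$. For any token $b$, put $u_m=\exp(-B-Z-\theta_m(b))$. Then $u_0\le1$ and $u_m\pi_m(b)\le\pi_m(a)$. Consequently,
$$u_{m+1}\le u_me^{\omega_m(s)\pi_m(b)}\le u_m+e\,\omega_m(sa).$$
So $u_m\le e(1+N)$, which means that $\theta_m(b)\ge-E$.

By conservation, every logit is at most $KB+(K-1)E$. Thus $\pi_m(a)\ge e^{-2KE}/K$, and so $\tau_n(s)\le Ke^{2KE}N$. Finally, $Y=\theta_n(a)-\theta_0(a)+Z\le2KE$. ∎

### D.2 Upper Bound

Discard the levels above the optimum, so that some leaf earns $\rho_L$. If only one level remains, there is nothing to prove. Let $s_0,\dots,s_\ell$ be the path from the root to that leaf.

Put $\gamma=g/(2H+2)$. For $1\le j<L$, define
$$U_{j,h}=\sup\{\tau_n(s_h):V_n(s_h)\le\rho_j+(h+1)\gamma\},\qquad U_j=\max_hU_{j,h},$$
with $\sup\emptyset=0$. Note that $U_{j,\ell}=0$ and $(h+1)\gamma\le g/2$. Below, $\Gamma$ denotes quantities of size $e^{O(H)}$.

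**The first level.** Initially $V_0(s_h)-\rho_1\ge g(Ke^{2B})^{-H}$. By monotonicity, this is a lower bound on $\delta_m(s_h)$ as long as $V_m(s_h)\le\rho_1+g/2$. Lemma D.1 gives $U_1\le\Gamma$.

**Higher levels.** Let $j\ge2$ and $h<\ell$. Suppose that $U_{j-1}$ and $U_{j,h+1}$ are finite. Take any $n$ with $V_n(s_h)\le\rho_j+(h+1)\gamma$. The same bound holds at all earlier steps. Apply Lemma D.3 to the edge from $s_h$ to $s_{h+1}$.

First we bound $N$. Once the child's clock exceeds $U_{j,h+1}$, the advantage of this edge is at least $\gamma$. The earlier steps contribute at most $X=U_{j,h+1}+1$ to that clock. Hence $Z\le X$ and $Y\ge\gamma(N-X)$. Using $\log(1+N)\le\sqrt N$ in Lemma D.3 gives
$$N\le\Gamma\,(1+U_{j,h+1}).\tag{5}$$

Next we improve the bound on $Z$. Once the child's clock exceeds $U_{j-1}$, its value exceeds $\rho_{j-1}+\gamma$. From then on,
$$(V_m(s_h)-V_m(s_{h+1}))_+\le(V_m(s_h)-\rho_j)_++(\rho_j-V_m(s_{h+1}))_+\le\delta_m(s_h)+\frac{\delta_m(s_{h+1})}\gamma .$$
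Apply Lemma D.2 to both nodes with $\omega'_m=\omega_m(s_{h+1})$. This gives
$$Z\le U_{j-1}+1+\Gamma\big(1+\log(1+N)\big).\tag{6}$$

Substituting (5) and (6) into Lemma D.3 yields
$$\log(1+U_{j,h})\le\Gamma\big(1+U_{j-1}+\log(1+U_{j,h+1})\big).$$
Backward induction on $h$ gives $\log(1+U_j)\le e^{O(H^2)}(1+U_{j-1})$. Therefore $U_j\le\exp^{(j)}(O(H^2))$ for $j\ge2$.

**The last stretch.** The clock of the root is $n\eta$. After time $U_{L-1}$, the root has $\delta_n\ge\min(\gamma,\varepsilon)$ until its value reaches $\rho_L-\varepsilon$. By Lemma D.1, this takes further time at most $\Gamma$. Both upper bounds follow.

### D.3 Lower Bound

All nodes are binary and start uniform. At a node whose child $s'$ has probability $p=\sigma(v)$ and sibling $s''$, the update is
$$\Delta v=2\,\omega(s')\,(1-p)\,\big(V(s')-V(s'')\big).\tag{7}$$

**A lock.** A lock of length $k$ is a path of $k$ choices. Completing it earns $\rho_L$, and leaving it earns $\rho_1$. Let $q$ be the probability of completing it, and let $\omega$ be the clock increment at its entrance.

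By (7), each of its $k$ log-odds rises by at most $2\omega q$ per step. So $\log q$ rises by at most $2k\omega q$, and $1/q$ falls by at most $2k\omega$. Thus $q\le2^{1-k}$ while the clock is at most $2^k/(4k)$. Taking $k=H$ proves the case $L=2$.

Now let $L\ge3$. In the next two paragraphs, rescale rewards so that $\rho_1=-1$ and $\rho_2=0$, and multiply all clocks by the original gap $\rho_2-\rho_1$. The updates keep their form, and clock increments remain at most one.

**A decoy.** For $M$ a power of two, the decoy $\mathcal D_M$ is a complete binary tree with $M$ bottom nodes. Each bottom node chooses between rewards $0$ and $-1$.

By symmetry, the upper nodes stay uniform and all bottom nodes share one log-odds $z\ge0$. The decoy has value $-1/(1+e^z)$. A clock increment $\omega$ raises $z$ by $2\sigma'(z)\omega/M\le1/2$. It therefore raises $1+e^z$ by between $\omega/(2M)$ and $3\omega/M$. At clock $x$,
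$$-\frac1{2+x/(2M)}\le V(\mathcal D_M)\le-\frac1{2+3x/M}.\tag{8}$$

**Three levels.** Build a chain $s_1,\dots,s_m$. The children of $s_i$ are $s_{i+1}$ and a decoy of size $M_i=16^i$. Let $s_{m+1}$ be a lock of length $9m$. The total depth is at most $10m$.

Let $n_*$ be the first step at which the lock's clock reaches $Y_*=(66M_m)^2=66^2\,2^{8m}$. For large $m$, the lock has value at most $-1/2$ through step $n_*$. The whole chain therefore has value at most $0$ through that step. If $n_*$ is infinite, the lower bound is immediate, so assume it is finite.

Fix $i$ and write $M=M_i$. Let $y$ be the clock of $s_{i+1}$, and let $p=\sigma(v)$ be the probability of moving from $s_i$ to $s_{i+1}$. The value of $s_{i+1}$ is an average of the values of the lock and the later decoys. All of these have clocks at most $y$, and those decoys have size at least $16M$.

As long as $p$ has stayed at most $1/2$, the decoy at $s_i$ has clock at least $y$. By (8),
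$$V(s_{i+1})-V(\mathcal D_M)\le-\frac1{2+3y/(16M)}+\frac1{2+y/(2M)}\le0 .$$
By induction on the step, $p\le1/2$ through $n_*$.

For $y\ge32M$, the displayed difference is at most $-2M/y$. Equation (7) then gives $\Delta v\le-2M\Delta y/y$. Summing, we obtain
$$p\le\big(y/(33M)\big)^{-2M}\qquad\text{whenever }y\ge33M .$$

Let $y_i$ denote the clock of $s_i$ at step $n_*$, so that $y_{i+1}\ge Y_*$. The steps with $y\ge y_{i+1}/2$ have $\sum\Delta y\ge y_{i+1}/2-1\ge1$. Each of them adds $\Delta y/p$ to the clock of $s_i$. Therefore
$$y_i\ge\big(y_{i+1}/(66M_i)\big)^{2M_i}\ge y_{i+1}^{M_i}.$$
It follows that $y_1\ge\exp(16^{m(m+1)/2})$, which settles $L=3$.

**More levels.** Return to the original units, in which clocks are at least as large. For $j=3,\dots,L-1$ in turn, add a new root whose children are the previous tree and a leaf of reward $\rho_j$. The preceding analysis allowed arbitrary clock increments of size at most one, so it still applies.

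Through step $n_*$, the previous tree has value at most $\rho_{j-1}$. By (7), when its clock is $y$ it is entered with probability at most $e^{-gy}$. Summing again over the second half of its clock shows that the new root has clock at least $e^{gy/2}$ at step $n_*$.

The final root has value at most $\rho_{L-1}<\rho_L-\varepsilon$ until time $\exp^{(L-1)}(\Omega(m^2))$. Take $m=\lfloor(H-L)/10\rfloor$. ∎

## Appendix E. Proof of Proposition 2 (Repair)

Fix a prefix of $y^*$, with correct next token $\star$. Let $S_b$ be the total advantage of the samples that reach this prefix and choose $b$. Put $S=\sum_bS_b$.

For $b\ne\star$ we have $S_b\le0$. We also have $S\ge0$, because the samples that miss this prefix are incorrect and all advantages sum to zero. Hence, for every $b\ne\star$,
$$\Delta\big(\theta(\star)-\theta(b)\big)=\frac\eta G\big(S_\star-S_b-(\pi_\star-\pi_b)S\big)\ge\frac\eta G\sum_{b'\ne\star}|S_{b'}| .$$
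So every margin along $y^*$ is nondecreasing, and so is $\pi(y^*)$.

Let $H'=O(H)$ be the length of $y^*$. Call a prefix *unfinished* if its correct token has probability below $1-\varepsilon/(2H')$. While $\pi(y^*)<1-\varepsilon$, a sample leaves $y^*$ at an unfinished prefix with probability at least $\varepsilon/2$.

Thus, with probability at least $q\varepsilon/2$, the first sample of the group is correct and the second leaves at an unfinished prefix. All margins at that prefix then rise by at least $\eta a/G$. This can happen at most $C\log(H/\varepsilon)$ times per prefix before that prefix is finished. The expected number of steps is therefore at most $CH\log(H/\varepsilon)/(\varepsilon q)$. ∎
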